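\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\ks}{\kappa_\star}
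\newcommand{\Ss}{\mathsf{S}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{When Can More Data Hurt in\\ High-dimensional Binary Linear Classification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear classifier that gradient descent finds on unregularized logistic loss, with $p$ Gaussian features and $n$ samples growing proportionally. Its limiting test error is known to solve a system of nonlinear equations, and the dependence on $n$ has so far been read from numerical solutions. We prove what this dependence is, for Gaussian mixtures and for latent-variable models that include logistic and probit labels with unobserved features. First, while the data are not separable, the error is strictly decreasing in $n$ for every covariance and signal strength. Second, it is strictly decreasing over the whole range of $n$, across the interpolation threshold, unless the signal is better aligned with the high-variance directions than a random direction is. In particular, sample-wise double descent never occurs with isotropic features, in contrast to least squares. Third, a single alignment index decides whether the error peaks at the threshold. For Gaussian mixtures, more data never hurts if the covariance has condition number at most $1.7$, and it hurts at every signal strength if the index is at least $2$. With a spiked covariance we obtain the whole curve: it is either monotone or has exactly two descents.
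\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Double descent \cite{belkin} has an unsettling consequence: a larger training set can produce a worse predictor \cite{DDD}. For minimum-norm least squares this is the rule. With isotropic features and any amount of noise, the risk blows up as the sample size $n$ approaches the number of parameters $p$, as one sees from a closed formula \cite{hastie,nakkiran}.

Deng, Kammoun and Thrampoulidis \cite{DKT} set out to build the corresponding theory for classification. They computed the limiting test error of gradient descent (GD) on logistic loss as a function of $\kappa=p/n$. Below a threshold $\ks$ it is the error of the maximum-likelihood (ML) estimator, and above $\ks$ it is that of the hard-margin support-vector machine (SVM). Neither has a closed form, and the conclusions about the shape of the curve, including the conclusion that extra samples can be harmful, rest on plots. The first problem left open in \cite{DKT} is to turn such formulae into a usable rule for how feature correlations affect double descent.

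An even more basic question is unsettled. To our knowledge it has not been proved that the limiting error of ordinary, well-specified logistic regression improves with $n$.

\paragraph{Contributions.}
We fix the data distribution, vary $n$, and prove the following for both data models of \cite{DKT}, extended to general covariance.
\begin{itemize}
\item \emph{More data always helps the ML estimator} (Theorem \ref{thm:ML}). This holds for all $\kappa<\ks$, all signal strengths and all covariances, and allows a misspecified link.
\item \emph{More data can hurt the SVM only through alignment} (Theorem \ref{thm:SVM}). We define an explicit function $\Ac$ of the covariance and the signal direction, equal to $1$ for a random direction. If $\Ac\le1$, the entire learning curve is strictly monotone. The number $\Ac(0)$ decides whether there is a peak at $\ks$.
\item \emph{For Gaussian mixtures the critical alignment lies between $1.7$ and $2$}, whatever the signal strength (Theorem \ref{thm:GM}). For a spiked covariance we give a necessary and sufficient condition for double descent and count the descents.
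\end{itemize}
In particular, in the isotropic models of \cite{DKT}, additional samples from a fixed distribution never hurt. Section \ref{sec:disc} explains why a plot there suggests otherwise, and shows that flipped labels can break monotonicity even for isotropic mixtures.

The hardest step is Theorem \ref{thm:ML}. We reduce it to the sign of a determinant, which does not follow from convexity of the loss alone. We fix this sign by comparing four tilted versions of the law of the test margin, using inequalities that come from its log-concavity.

\subsection{Related works}
Our starting formulae are not new in substance. For logistic regression they go back to \cite{CS,SC}; see \cite{ZSC,taheri} for extensions and \cite{KB} for existence of solutions. For the SVM they are due to \cite{DKT,MRSY,KA}, and regularized classifiers for mixtures are treated in \cite{mignacco}. We rederive them briefly from the convex Gaussian min-max theorem (CGMT) \cite{gordon,TOH}, so as to have one form that covers all our models. The use of a convex program in Hilbert space for existence and uniqueness is borrowed from \cite{MRSY}.

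The closest statements about shape are numerical or heuristic. Montanari, Ruan, Sohn and Yan \cite{MRSY} observe from their plots that the SVM error is monotone for isotropic well-specified data, and point out that a bounded error need not descend after the threshold. Using the replica method, d'Ascoli et al.\ \cite{dascoli} find that logistic loss suppresses the peak for random features, and study the roles of alignment and label noise. Kim \cite{kim} gives a replica account of the peak in the surrogate test loss, a different quantity from the classification error. For regression, the effect of correlations is studied in \cite{hastie,mel}.

Monotone learning curves can be obtained by tuning a ridge penalty in regression \cite{optreg} or by cross-validating over subsamples \cite{patil}. We leave the algorithm unchanged. Viering and Loog \cite{VL} ask whether well-specified ML estimators are monotone learners, and Sellke and Yin \cite{SY} prove finite-sample results for Kullback--Leibler risks in Gaussian, Gamma and exponential families. Theorem \ref{thm:ML} answers the question for the classification error of logistic regression in the proportional limit.

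\section{Learning model}\label{sec:model}

\subsection{Data generation models}
The training set consists of $n$ independent copies of $(\x,y)\in\R^p\times\{\pm1\}$. Let $\Sig\succ0$ and $\etab\in\R^p$. Throughout, $G$ and $H$ are independent standard normals, $\phi$ and $\Phi$ are their density and distribution function, and $x_\pm=\max\{\pm x,0\}$.

\medskip\noindent\textbf{Latent-variable model.}
Here $\x\sim\Nn(0,\Sig)$ and $y=\sign(\x^T\etab+\zeta)$, where $\zeta$ is independent of $\x$ and has a fixed symmetric log-concave density. We put
\[
s^2=\etab^T\Sig\etab,\qquad \eb=\Sig^{1/2}\etab/s,\qquad V=G\,\sign(sG+\zeta).
\]
Logistic and Gaussian $\zeta$ give the logistic and probit models. The logistic model of \cite{DKT}, in which some features are hidden from the learner, is the case where $\zeta$ is a logistic variable plus an independent Gaussian.

\medskip\noindent\textbf{Gaussian mixture (GM) model.}
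Here $\x\,|\,y\sim\Nn(y\etab,\Sig)$, with arbitrary class probabilities. We put
\[
s^2=\etab^T\Sig^{-1}\etab,\qquad \eb=\Sig^{-1/2}\etab/s,\qquad V=G+s.
\]

In both models $\eb$ is a unit vector, and $y\Sig^{-1/2}\x$ is distributed as $V\eb$ plus an independent standard Gaussian vector in $\eb^\perp$. The density of $V$ is $2\phi(v)\Pro(\zeta<sv)$ or $\phi(v-s)$. In either case it is $\phi$ times a log-concave function, and it is larger at $v$ than at $-v$ for $v>0$.

\subsection{Classification rule}
Let $\ell(u)=\log(1+e^{-u})$. We classify by $\sign(\x^T\widehat\betab)$, where
\[
\widehat\betab=\begin{cases}
\arg\min\{\|\betab\|_2:\ y_i\x_i^T\betab\ge1\ \forall i\}&\text{if the data are separable (SVM)},\\
\arg\min\sum_i\ell(y_i\x_i^T\betab)&\text{otherwise (ML)}.
\end{cases}
\]
This is the limiting direction of GD with a small step size \cite{soudry,JT}. The test error is $\mathcal R(\betab)=\Pro(y\x^T\betab<0)$. Write $\thb=\Sig^{1/2}\betab$, and let $\thb^\perp$ be its component orthogonal to $\eb$. Then
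\begin{equation}\label{eq:err}
\mathcal R(\betab)=\Pro(tV+H<0),\qquad t=\thb^T\eb/\|\thb^\perp\|_2 .
\end{equation}
The right side is strictly decreasing in $t$, since its derivative is $-\E[V\phi(tV)]<0$.

\section{Sharp monotonicity results}\label{sec:main}

\subsection{Asymptotic setting}
Let $n,p\to\infty$ with $p/n\to\kappa\in(0,\infty)$ and $s>0$ fixed. Let $(\sigma_j,\mathbf{u}_j)$ be the eigenpairs of $\Sig$. We assume that the $\sigma_j$ stay in a compact subset of $(0,\infty)$ and that, weakly,
\[
\frac1p\sum_j\delta_{\sigma_j}\to\Ss,\qquad \sum_j(\eb^T\mathbf{u}_j)^2\,\delta_{\sigma_j}\to\Ts .
\]
The separability threshold \cite{CS,DKT,MRSY} is $\ks=\min_t\E(tV+H)_-^2$. The minimizer $t_\star$ is unique and positive. We write $Z_\star=t_\star V+H$.

\begin{propo}[The learning curve]\label{prop:curve}
There is a continuous function $t:(0,\infty)\to(0,\infty)$ with $t(\ks)=t_\star$ such that, for every $\kappa\ne\ks$, the error $\mathcal R(\widehat\betab)$ converges in probability to
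\[
R(\kappa):=\Pro\big(t(\kappa)V+H<0\big).
\]
\end{propo}

The limits are derived in Appendix \ref{app:tools}, and continuity in Appendices \ref{app:ML} and \ref{app:SVM}. Adding samples lowers $\kappa$, so \emph{more data helps where $R$ is increasing and hurts where $R$ is decreasing}.

\subsection{Non-separable data}

\begin{thm}[More data always helps ML]\label{thm:ML}
In both models, for every signal strength and every covariance, $R'(\kappa)>0$ for all $\kappa\in(0,\ks)$.
\end{thm}

The proof is in Appendix \ref{app:ML}.

\subsection{Separable data}
For $\tau\ge0$ put
\[
S_k(\tau)=\int\Big(\frac{\sigma}{\sigma+\tau}\Big)^k\Ss(d\sigma),\qquad
T_k(\tau)=\int\Big(\frac{\sigma}{\sigma+\tau}\Big)^k\Ts(d\sigma).
\]
Define the \emph{alignment} by
\[
\Ac(\tau)=\frac{1-S_2(\tau)/S_1(\tau)}{1-T_2(\tau)/T_1(\tau)}\quad(\tau>0),\qquad
\Ac(0)=\frac{\int\sigma^{-1}\,d\Ss}{\int\sigma^{-1}\,d\Ts}=\lim_{p\to\infty}\frac{p^{-1}\operatorname{tr}\Sig^{-1}}{\eb^T\Sig^{-1}\eb}.
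\]
The numerator and denominator of $\Ac(\tau)$ are weighted averages of $\tau/(\sigma+\tau)$. Thus $\Ac$ is large when the signal lies in directions of large variance, and it never exceeds the condition number of $\Sig$. If $\eb$ is an eigenvector, $\Ac(0)$ is its eigenvalue divided by the harmonic mean of the spectrum.

\begin{thm}[Alignment governs double descent]\label{thm:SVM}
The following hold in both models.
\begin{itemize}
\item[(i)] If $\Ac(\tau)\le1$ for all $\tau$, then $R$ is strictly increasing on all of $(0,\infty)$.
\item[(ii)] The number
\begin{equation}\label{eq:Lstar}
\Lambda_\star:=\frac{t_\star\,\E(Z_\star)_-}{\E[V\ind{Z_\star<0}]}-t_\star^2,
\end{equation}
which does not depend on $\Sig$, is greater than $1$. If $\Ac(0)>\Lambda_\star$, then $R$ is strictly decreasing on a right neighborhood of $\ks$, and so has a strict local maximum at $\ks$. If $\Ac(0)<\Lambda_\star$, then $R$ is strictly increasing on a neighborhood of $\ks$.
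\end{itemize}
\end{thm}

For mixtures the critical alignment is almost a universal constant.

\begin{thm}[Gaussian mixtures]\label{thm:GM}
Consider the GM model with any $s>0$.
\begin{itemize}
\item[(i)] If $\Ac(\tau)\le1.7$ for all $\tau$, then $R$ is strictly increasing on $(0,\infty)$. This covers every signal direction when $\Sig$ has condition number at most $1.7$.
\item[(ii)] We have $1.7<\Lambda_\star<2$. Hence $R$ peaks at $\ks$ whenever $\Ac(0)\ge2$. Moreover, $\Lambda_\star\to2/(\pi-2)\approx1.752$ as $s\to0$, and $\Lambda_\star\to2$ as $s\to\infty$.
\item[(iii)] Let $\Sig=\Id+(\vartheta-1)\eb\eb^T$ with $\vartheta>0$. If $\vartheta\le\Lambda_\star$, then $R$ is strictly increasing on $(0,\infty)$. If $\vartheta>\Lambda_\star$, there is $\kappa_1>\ks$ such that $R$ is strictly increasing on $(0,\ks]$, strictly decreasing on $[\ks,\kappa_1]$, and strictly increasing on $[\kappa_1,\infty)$. As $\vartheta\to\infty$, $R(\kappa_1)$ tends to the Bayes error $\Phi(-s)$ of the balanced mixture, while $R(\ks)$ does not change.
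\end{itemize}
\end{thm}

By the two limits in (ii), the constant $2$ is optimal and $1.7$ cannot be raised beyond $2/(\pi-2)$. Theorems \ref{thm:SVM} and \ref{thm:GM} are proved in Appendix \ref{app:SVM}.

\section{Examples and discussion}\label{sec:disc}

\subsection{Models without sample-wise double descent}

\begin{cor}\label{cor}
The function $R$ is strictly increasing on $(0,\infty)$ in each of the following cases:
\begin{itemize}
\item[(a)] either model, with $\Sig=\Id$;
\item[(b)] either model, with any covariance and $\eb$ uniform on the sphere;
\item[(c)] the GM model, with any covariance and the direction of $\etab$ uniform on the sphere.
\end{itemize}
\end{cor}
\begin{proof}
In (a) and (b) we have $\Ts=\Ss$, and in (c) we have $d\Ts/d\Ss\propto1/\sigma$ (almost surely in the random cases). A nonincreasing density can only raise the average of the decreasing function $\tau/(\sigma+\tau)$. Hence $\Ac\le1$, and Theorem \ref{thm:SVM}(i) applies.
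\end{proof}

So an ill-conditioned covariance is not enough to make data harmful, even if its spectrum has many well-separated scales. Harm requires a covariance that is \emph{favorable} to the signal. The Euclidean norm then acts as an informative prior, and it loses its influence as the set of separating directions shrinks near $\ks$.

\subsection{Discussion on double descent}
Both models of \cite{DKT} fall under Corollary \ref{cor}(a) once the features in use are fixed. This has two consequences.

First, every descent in their curves of error against model size comes from the signal carried by the new features. On any range of $\kappa$ where $s$ is constant, the error strictly increases.

Second, Section 4.3 of \cite{DKT} reports that, for $p\approx0.4d$ out of $d$ features, $n=d/3$ samples do better than $n=d$. That comparison uses the profile $s^2=r^2(1-(1+p/n)^{-2})$, where $r$ is the total signal strength. At fixed $p$ this profile changes with $n$: it gives $s^2\approx0.79r^2$ for the smaller sample and $s^2\approx0.49r^2$ for the larger one. By Corollary \ref{cor}(a), the reversal is due to this change of distribution and cannot occur at fixed $s$.

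\subsection{Label noise}
The role of label noise is another question raised in \cite{DKT}. Corollary \ref{cor} shows that symmetric log-concave noise added before thresholding never makes data harmful in the isotropic case, however strong it is. Mislabeled points far from the decision boundary behave differently, so some assumption on the law of $V$ is needed.

\begin{propo}[Flipped labels]\label{prop:flip}
Take the GM model with $\Sig=\Id$, and flip each label independently with probability $\varpi\in(0,1/2)$. For all sufficiently large $s$, the limiting error is strictly decreasing in $\kappa$ on an interval immediately to the right of the separability threshold of this model.
\end{propo}

\section{Future work}
Our results compare sample sizes whose ratio tends to a constant other than one. Whether each single sample helps at finite $n$ and $p$ remains open. For a general spectrum our criterion is exact near the threshold (apart from the boundary case $\Ac(0)=\Lambda_\star$) but only sufficient away from it, and it would be useful to bound the number of descents in terms of $\Ac$. We have also not treated an intercept, explicit regularization, or more than two classes.

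\appendix

\section{Main analysis tools}\label{app:tools}

\subsection{The CGMT}
Let $\Gb,\Hb,\hb$ have independent standard normal entries, and let $\psi$ be continuous on a product of compact sets. Over these sets define the primary and auxiliary optimizations
\[
\mathrm{PO}=\min_{\mathbf w}\max_{\vb}\ \vb^T\Gb\mathbf w+\psi(\mathbf w,\vb),\qquad
\mathrm{AO}=\min_{\mathbf w}\max_{\vb}\ \|\mathbf w\|_2\Hb^T\vb+\|\vb\|_2\hb^T\mathbf w+\psi(\mathbf w,\vb).
\]
The CGMT \cite{gordon,TOH} states that $\Pro(\mathrm{PO}<c)\le2\Pro(\mathrm{AO}\le c)$ for all $c$. If the sets are convex and $\psi$ is convex-concave, then also $\Pro(\mathrm{PO}>c)\le2\Pro(\mathrm{AO}\ge c)$. The minimization may include further variables that enter only $\psi$.

The vector of training margins of $\thb$ is $(\thb^T\eb)\Vb+\Gb\thb^\perp$, where $\Vb$ consists of independent copies of $V$. We apply the CGMT conditionally on $\Vb$, with $\mathbf w=\thb^\perp$ and $\hb$ standard Gaussian in $\eb^\perp$. The next two subsections use only that $V$ is sub-Gaussian, takes both signs, and has $\E V>0$. For random variables, $\|\cdot\|$ is the $L^2$ norm. ``With high probability'' means with probability tending to one.

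\subsection{Asymptotics of ML}
Given $\mu\in\R$ and $\alpha,\lambda>0$, define $X$, $U$, $a$ and $D$ by
\begin{equation}\label{eq:defU}
X=\mu V+\alpha H,\qquad U=X+D,\qquad D=\lambda a,\qquad a=\frac1{1+e^U}.
\end{equation}
Thus $U$ is the proximal point of $\lambda\ell$ at $X$. The equations of \cite{SC,DKT} can be written as
\begin{equation}\label{eq:ML}
\E[VD]=0,\qquad \E[UD]=0,\qquad \E[D^2]=\kappa\alpha^2 .
\end{equation}

\begin{lem}\label{lem:MLlimit}
For $\kappa<\ks$, the system \eqref{eq:ML} has a unique solution. It has $\mu>0$, and $(\widehat\thb^T\eb,\|\widehat\thb^\perp\|_2)\to(\mu,\alpha)$ in probability. We set $t(\kappa)=\mu/\alpha$.
\end{lem}
\begin{proof}
We have $\ell(x)=\max_{a\in[0,1]}\{\mathrm{Ent}(a)-ax\}$, where $\mathrm{Ent}$ is the binary entropy. On $\R\times[0,\infty)$ define the convex function
\[
\Fc(\mu,\alpha)=\max_a\Big\{\E\big[\mathrm{Ent}(a)-a(\mu V+\alpha H)\big]-\alpha\sqrt\kappa\,\|a\|\Big\},
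\]
where $a$ ranges over $[0,1]$-valued functions of $(V,H)$. By strong concavity the maximizer is unique. It is the $a$ of \eqref{eq:defU} with $\lambda=\alpha\sqrt\kappa/\|a\|$, and $\nabla\Fc=(-\E[aV],\,-\E[aH]-\sqrt\kappa\|a\|)$. So the solutions of \eqref{eq:ML} correspond to the stationary points of $\Fc$ with $\alpha>0$.

Since $\kappa<\ks$, we have $\|(\mu V+\alpha H)_-\|>\alpha\sqrt\kappa$ for $(\mu,\alpha)\neq0$. Taking $a$ proportional to a truncation of $(\mu V+\alpha H)_-$ shows that $\Fc\to\infty$ along every ray. Hence $\Fc$ has a minimizer. It has $\alpha>0$, because $\partial_\alpha\Fc=-\sqrt\kappa\|a\|<0$ at $\alpha=0$. The affine minorant of $\Fc$ given by its maximizer $a$ is constant, so any other minimizer $(\mu',\alpha')$ has the same $a$. Then $\mu'V+\alpha'H+(\alpha'/\alpha)D=\mu V+\alpha H+D$. As $D$ is bounded, $\alpha'=\alpha$ and then $\mu'=\mu$. If $\mu\le0$, then $D$ is nondecreasing in $V$ and $\E[VD]\ge\E V\,\E D>0$. So $\mu>0$.

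Write the empirical risk as a maximum over $[0,1]^n$, and constrain $(\thb^T\eb,\|\thb^\perp\|_2)$ to a compact set. In the AO the best direction of $\thb^\perp$ is along $\hb$, whatever the dual variable. The AO is therefore the minimum over that set of $\Fc_n$, which is $\Fc$ with the empirical law of $(V_i,H_i)$ and with $\|\hb\|_2/\sqrt n$ in place of $\sqrt\kappa$. The empirical law converges in Wasserstein distance, so coupling and Jensen's inequality give $\Fc_n\to\Fc$ locally uniformly. Apply the CGMT upper bound to a large ball, and the lower bound to the part of that ball where $(\thb^T\eb,\|\thb^\perp\|_2)$ is $\varepsilon$-far from $(\mu,\alpha)$. With high probability the minimizer over the ball is $\varepsilon$-close. It is then interior, hence the global minimizer, and the data are not separable.
\end{proof}

\subsection{Asymptotics of SVM}\label{app:SVMlimit}
Given $t,M\in\R$, put
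\[
Z=tV+H,\qquad D=(M-Z)_+,\qquad F=\Pro(Z<M),\qquad \E_M=\E[\,\cdot\,|\,Z<M].
\]
Let $\delta(\tau)=T_2/T_1^2-1\ge0$. The system for $(t,M,\tau)$ is
\begin{equation}\label{eq:SVM}
t+\E_M[VD]=\frac{t}{T_1},\qquad \E_M[D^2]=\frac{S_1}{S_2}\,(1-t^2\delta),\qquad F=\kappa S_1 .
\end{equation}
Gaussian integration by parts gives $\E_M[HD]=-1$, and hence
\begin{equation}\label{eq:Mid}
M\,\E_MD=\E_M[D^2]+t\,\E_M[VD]-1 .
\end{equation}
Under the first two equations of \eqref{eq:SVM}, the right side equals $t^2(T_1-T_2)/T_1^2+(1-S_2/S_1)\E_M[D^2]$. So $\tau>0$ implies $M>0$.

\begin{lem}\label{lem:SVMlimit}
The system \eqref{eq:SVM} has a solution with $\tau>0$ if and only if $\kappa>\ks$. This solution is unique and has $t>0$, and $\widehat\thb^T\eb/\|\widehat\thb^\perp\|_2\to t=:t(\kappa)$ in probability.
\end{lem}
\begin{proof}
In $L^2(\Ts)\oplus L^2(\Ss)$ let $e=(1,0)$ and $h=(0,1)$, and let $K$ be multiplication by $1/\sigma$. For $M>0$ consider the program
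\begin{equation}\label{eq:hilbert}
\min\ \langle\theta,K\theta\rangle\quad\text{subject to}\quad
\Cc(\theta):=\big\|\big(M-\langle\theta,e\rangle V-|\theta^\perp|H\big)_+\big\|-\sqrt\kappa\,\langle h,\theta\rangle\le0 .
\end{equation}
The norm in $\Cc$ is convex in $(\langle\theta,e\rangle,|\theta^\perp|)$ and nondecreasing in the second argument, so $\Cc$ is convex. That norm exceeds $\sqrt{\ks}\,|\theta^\perp|$, while $\langle h,\theta\rangle\le|\theta^\perp|$. Feasibility therefore forces $\kappa>\ks$ and $\theta^\perp\ne0$. Conversely, if $\kappa>\ks$, large multiples of $t_\star e+h$ are strictly feasible.

The minimizer is then unique and proportional to $M$. Choose $M$ so that $|\theta^\perp|=1$, and put $t=\langle\theta,e\rangle$. At such a point
\[
\nabla\Cc(\theta)=\frac{F}{\|D\|}\,(\theta-c_1e-c_2h),\qquad c_1=t+\E_M[VD],\qquad c_2=\frac{\sqrt\kappa\,\|D\|}{F}.
\]
So the optimality conditions say that $\Cc(\theta)=0$ and $\theta=(I+\tau K)^{-1}(c_1e+c_2h)$ for some $\tau>0$. For this $\theta$, the relations $\langle\theta,e\rangle=t$, $|\theta|^2=1+t^2$ and $\Cc(\theta)=0$ read
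\[
c_1T_1=t,\qquad c_1^2T_2+c_2^2S_2=1+t^2,\qquad F=\kappa S_1,
\]
which is \eqref{eq:SVM}. These steps are reversible, which proves existence and uniqueness. If $t\le0$, then $\E[VD]>0$, contradicting the first equation.

Let $q$ be the optimal value and $\nu>0$ the multiplier. Replace $(K,e,h)$ by $(\Sig^{-1},\eb,\hb/\sqrt p)$, and let $\thb_0=(\Id+\tau\Sig^{-1})^{-1}(c_1\eb+c_2\hb/\sqrt p)$. Gaussian quadratic forms concentrate. Hence, in probability, $(\thb_0^T\eb,\|\thb_0^\perp\|_2)\to(t,1)$, $\thb_0^T\Sig^{-1}\thb_0\to q$, $\Cc(\thb_0)\to0$, and the gradient of the Lagrangian at $\thb_0$ tends to zero. By strong convexity there is $c>0$ such that, uniformly on bounded sets,
\begin{equation}\label{eq:strong}
\thb^T\Sig^{-1}\thb+\nu\,\Cc(\thb)\ge q+c\|\thb-\thb_0\|_2^2-o_P(1).
\end{equation}

A compact set $\Theta$ contains a point with all margins at least $M$ if and only if
\[
\min_{\thb\in\Theta}\ \max_{\vb\ge0,\ \|\vb\|_2\le1}\ n^{-1/2}\,\vb^T\big(M\mathbf 1-(\thb^T\eb)\Vb-\Gb\thb^\perp\big)=0 .
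\]
The AO of this problem is $\min_\Theta(\Cc+o_P(1))_+$. First take $\Theta=\{\thb^T\Sig^{-1}\thb\le q+c\varepsilon^2/2\}$. It contains $(1+\varepsilon')\thb_0$ for a small $\varepsilon'>0$, and there $\Cc$ has a negative limit. So with high probability the AO is zero, and hence so is the PO. Next intersect $\Theta$ with the set where $(\thb^T\eb,\|\thb^\perp\|_2)$ is $\varepsilon$-far from $(t,1)$. By \eqref{eq:strong} the AO is bounded away from zero, and hence so is the PO. Thus the SVM solution, scaled to have margin $M$, exists and is $\varepsilon$-close with high probability.
\end{proof}

\subsection{Consequences of log-concavity}
From now on $V$ comes from one of the two models of Section \ref{sec:model}. By \emph{association} we mean Chebyshev's inequality: two nondecreasing functions of the same random variable have nonnegative covariance, which is positive if both are strictly increasing and the variable is not constant. In particular, an increasing change of density raises the mean of an increasing function.

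\begin{lem}\label{lem:lc}
Let $\mu,\alpha>0$, let $f$ be the density of $X=\mu V+\alpha H$, and put $L=f'/f$ and $g(x)=\E[V|X=x]$.
\begin{itemize}
\item[(i)] We have $\alpha^2L(x)=\mu g(x)-x$ and $0<g'\le\mu/(\mu^2+\alpha^2)$. So $L$ is strictly decreasing. In the GM model $g$ is affine.
\item[(ii)] Let $\Psi\not\equiv0$ be locally Lipschitz with derivative of polynomial growth. If $\E\Psi(X)=0$ and $(x-x_0)\Psi(x)\ge0$ for some $x_0$ and all $x$, then $\E\Psi'(X)>0$.
\item[(iii)] In the latent-variable model, $xL(x)\le1/2$ for all $x$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Differentiating under the integral gives the identity and $g'=(\mu/\alpha^2)\Var(V|X=x)$. The conditional density of $V$ is $e^{-(1+\mu^2/\alpha^2)v^2/2}$ times a log-concave function. Its variance is therefore at most $(1+\mu^2/\alpha^2)^{-1}$ \cite{BL}.

(ii) Integrating by parts, $\E\Psi'=-\E[L\Psi]=\E[(L(x_0)-L)\Psi]>0$.

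(iii) Let $X'=\mu G+\alpha H$. Regressing $G$ on $X'$ shows that $X$ has the law of $X'\sign(cX'+\zeta')$, where $c>0$ and $\zeta'$ is independent of $X'$, symmetric and log-concave. So $f$ is a centered Gaussian density times $2k(x)$, where $k(x)=\Pro(\zeta'<cx)$. It follows that $xL(x)\le xk'(x)/k(x)$, which is nonpositive for $x\le0$. On $[0,\infty)$ the function $k$ is concave, so $xk'(x)\le k(x)-1/2\le k(x)/2$.
\end{proof}

\section{Logistic regression: proof of Theorem \ref{thm:ML}}\label{app:ML}

\subsection{Reduction to the sign of a determinant}
Fix the solution of \eqref{eq:ML}. Alongside \eqref{eq:defU}, put
\[
b=1-a,\qquad \omega=\frac{\lambda ab}{1+\lambda ab},\qquad g=g(X).
\]
All of these are functions of $X$, and
\begin{equation}\label{eq:deriv}
\frac{dD}{dX}=-\omega,\qquad \frac{dU}{dX}=1-\omega,\qquad \omega=b(1-\omega)D .
\end{equation}
Define
\[
A=\E[(1-\omega)D^2],\quad B=\E[\omega U^2],\quad C=\E[\omega UD],\quad P=\E[\omega UV],\quad Q=\E[\omega DV].
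\]
By \eqref{eq:ML}, we also have $C=-\E[(1-\omega)DU]$ and $Q=-\E[(1-\omega)DV]$. In $P$ and $Q$ we may replace $V$ by $g$.

Let $t=\mu/\alpha$ and $\varrho=\lambda/\alpha$, so that $U=\alpha(tV+H+\varrho a)$. The system \eqref{eq:ML} says that the smooth map $(t,\alpha,\varrho)\mapsto(\E[Va],\E[Ua],\varrho^2\E[a^2])$ takes the value $(0,0,\kappa)$. For a tangent vector $(\dot t,\dot\alpha,\dot\varrho)$ put
\[
Y=\alpha\dot t\,V+(\dot\alpha/\alpha)\,U+(\dot\varrho/\varrho)\,D .
\]
Then $\dot U=(1-\omega)Y$, $\lambda\dot a=-\omega Y$ and $\E[YD]=(\dot\varrho/\varrho)\E[D^2]$. So the differential equals $(0,0,\dot\kappa)$ exactly when $\E[\omega VY]=0$ and $\E[\omega UY]=\E[(1-\omega)DY]=\alpha^2\dot\kappa/2$. In matrix form,
\[
\begin{pmatrix}\E[\omega V^2]&P&Q\\ P&B&C\\ -Q&-C&A\end{pmatrix}
\begin{pmatrix}\alpha\dot t\\ \dot\alpha/\alpha\\ \dot\varrho/\varrho\end{pmatrix}
=\frac{\alpha^2\dot\kappa}{2}\begin{pmatrix}0\\1\\1\end{pmatrix}.
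\]
The symmetric part of this matrix is positive definite, so its determinant is positive. By uniqueness and the inverse function theorem, the solution is smooth in $\kappa$. By Cramer's rule, $t'(\kappa)$ is a negative multiple of
\[
\Xi:=P\,(A-C)+Q\,(B+C).
\]
In view of \eqref{eq:err}, it remains to prove that $\Xi>0$.

\subsection{Four tilted measures}
Let $\E_D,\E_0,\E_1,\E_2$ be the expectations under the law of $X$ reweighted by $D$, $(1-\omega)D$, $\omega$ and $\omega D$, respectively, and normalized. Then $\E_DU=\E_Dg=0$. By \eqref{eq:deriv}, up to normalization:
\begin{itemize}
\item $\E_1$ has the increasing density $b$ relative to $\E_0$;
\item $\E_1$ has the increasing density $\omega/D=1/(b^{-1}+D)$ relative to $\E_D$;
\item $\E_2$ has the decreasing density $a$ relative to $\E_1$.
\end{itemize}
Define the scalars
\begin{gather*}
w=\E_D\omega,\qquad \bar d=\E_DD,\qquad J=\E_D[bU],\qquad h=\E_0b,\qquad \bar a=\E_1a,\qquad \bar u=\E_1U,\qquad m=\E_2U,\\
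W=\E_1e^{-U}=\frac{1-h}{h},\qquad N=\frac{W}{\bar a}=1+\E_2e^{-U}.
\end{gather*}
The identities in the last line use $e^{-U}=a/b$ and $1+e^{-U}=1/b$. Directly from the definitions,
\begin{equation}\label{eq:ids}
\E_D=(1-w)\E_0+w\E_2,\quad J=(1-w)h\bar u+w\E_2[bU],\quad \frac{\E\omega}{\E D}=(1-w)h,\quad (A,C)=\E[\omega D]\,(N,m).
\end{equation}

\begin{lem}\label{lem:six}
In both models:
\begin{itemize}
\item[(a)] $\bar u>0$, $J>0$ and $\bar d<2\E_1D$;
\item[(b)] $W>2\bar am+J$;
\item[(c)] $W>1/4$;
\item[(d)] $N-m>2/3$, so that $A>C$, and $N-m>2$ if $m<0$;
\item[(e)] $W+\bar u\ge\E_2\max\{1,U\}\ge1$;
\item[(f)] $B+C>0$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The first two claims follow from $\E_DU=0$ and association. For the third, apply Lemma \ref{lem:lc}(ii) to $\Psi=D(\bar d-D)$, for which $\Psi'=\omega(2D-\bar d)$.

(b) Let $c=J/\E_Da$. Since $\E_D[aU]=-J$, the function $\Psi=D^2(U+c)$ has mean zero. Lemma \ref{lem:lc}(ii) gives $A>2\E[\omega D(U+c)]$, that is, $N>2m+2c$. By (a), $\E_Da<2\bar a$, so $2c>J/\bar a$.

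(c) Taking $\Psi=DU$ gives $\E_0[bU]<1$, that is, $\bar u<1/h=1+W$. By Jensen's inequality, $W\ge e^{-\bar u}>e^{-1-W}$. Since $e^{-5/4}>1/4$, this forces $W>1/4$.

(d) We have $N-m>m$ by (b). Also $N-m\ge2-2m$, because $e^{-U}\ge1-U$.

(e) We have $e^{-U}+U\ge\max\{1,U\}$, and $\E_1\max\{1,U\}\ge\E_2\max\{1,U\}$ by association.

(f) This is clear if $C\ge0$. Otherwise $\E[\omega aU]=C/\lambda<0$. Since $C=-\E[\omega U/b]$,
\[
B+C>\E\big[\omega U\,(U-1-e^{-U}+4a)\big].
\]
The function in parentheses vanishes at $U=0$ and has derivative $1+e^{-U}-4ab>0$ in $U$. So the right side is nonnegative.
\end{proof}

\subsection{The GM model}
Here $g$ is affine and increasing, with $\E_Dg=0$. Since $\E_DX=-\bar d$, it is a positive multiple of $X+\bar d=U+D-\chi$, where $\chi=2D-\bar d$. Dropping this multiple,
\[
P=B+C-\E[\omega U\chi],\qquad Q=\E[(1-\omega)D\chi]-(A-C),
\]
and therefore
\[
\Xi=(B+C)\,\E[(1-\omega)D\chi]-(A-C)\,\E[\omega U\chi].
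\]
Association and Lemma \ref{lem:six}(a) give $\E_0\chi\ge\E_1\chi>0$. If $\E[\omega U\chi]\le0$, then $\Xi>0$ by Lemma \ref{lem:six}(d),(f). Otherwise $2C>\bar d\,\E[\omega U]>0$, and we rearrange:
\[
\Xi=B\,\E[(1-\omega)D\chi]+C\,\E[\omega U\chi]+\bar d\,\big(A\,\E[\omega U]-C\,\E[(1-\omega)D]\big).
\]
The first two terms are positive. The third is a positive multiple of $\bar u\,\E_0D-\E_1[UD]$. This is nonnegative, since $\E_1[UD]\le\bar u\,\E_1D\le\bar u\,\E_0D$ by association. Hence $\Xi>0$.

\subsection{The latent-variable model}
Now $g$ is nonlinear, and we use only that it is increasing.

\medskip\noindent\textbf{Step 1: eliminating $g$.}
Let $\Delta=\E_1g-\E_2g=-\Cov_1(a,g)/\bar a>0$. Relative to $\E_0$ reweighted by $a$, the measure $\E_2$ has the increasing density $b$. Therefore
\[
\E_0g=\E_0[bg]+\E_0[ag]\le h\,\E_1g+(1-h)\,\E_2g=\E_2g+h\Delta .
\]
Combining this with $(1-w)\E_0g+w\E_2g=0$ gives
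\[
\E_2g\ge-(1-w)h\,\Delta,\qquad \E_1g\ge\big(1-(1-w)h\big)\Delta .
\]
The function $U+4a$ is nondecreasing, so $\Cov_1(U,g)\ge4\bar a\Delta$. Since $P=\E\omega\cdot(\bar u\,\E_1g+\Cov_1(U,g))$ and $Q=\E[\omega D]\,\E_2g$, we obtain
\[
P\ge k\,\Delta\,\E\omega,\qquad Q\ge-\Delta\,\E[\omega D]\,\frac{\E\omega}{\E D},\qquad\text{where}\quad k=4\bar a+\big((1-w)(1-h)+w\big)\bar u .
\]
By \eqref{eq:ids} and Lemma \ref{lem:six}(d),(f), it follows that $\Xi>0$ as soon as
\begin{equation}\label{eq:goal}
k\,(N-m)>\frac{B+C}{\E D}.
\end{equation}

\medskip\noindent\textbf{Step 2: an upper bound on the right side.}
Let $\Psi=XDU_+$. Using \eqref{eq:deriv} and $X=U-D$,
\[
\Psi'=2DU_+-\omega U_+^2-(1-\omega)D^2\ind{U>0}.
\]
By Lemma \ref{lem:lc}(iii), $\E\Psi'=-\E[XL(X)\,DU_+]\ge-\frac12\E[DU_+]$. Also $(1-\omega)D^2=\omega D/b\ge\omega D$. Hence
\[
\E[\omega U_+^2]\le\tfrac52\,\E[DU_+]-\E[\omega D\ind{U>0}].
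\]
Add $\E[\omega U_-^2]+C$, divide by $\E D$, and use \eqref{eq:ids} together with $\E_0U_+=h\E_1[U_+(1+e^{-U})]$. This gives
\begin{equation}\label{eq:upper}
\frac{B+C}{\E D}\le(1-w)h\,\E_1\psi_1(U)+w\,\big(m+\E_2\psi_2(U)\big),
\end{equation}
where
\begin{equation}\label{eq:psi}
\psi_1(u)=u_-^2+\tfrac52u_+(1+e^{-u}),\qquad \psi_2(u)=\big(\tfrac52u-1\big)\ind{u>0}.
\end{equation}

\medskip\noindent\textbf{Step 3: a lower bound on the left side.}
We have
\[
k(N-m)=4(W-\bar am)+(N-m)\big((1-w)(1-h)+w\big)\bar u .
\]
Below we substitute $J$ from \eqref{eq:ids}, and use $1=h(1+W)$ and $1-h=hW$.

\emph{Case $m\ge0$.} Lemma \ref{lem:six}(b),(d) give $4(W-\bar am)\ge W+3J$ and $N-m\ge\frac23$. Thus
\begin{align*}
k(N-m)&\ge(1-w)h\Big(W\big(1+W+\tfrac23\bar u\big)+3\bar u\Big)+w\Big(W+\tfrac23\bar u+3\E_2[bU]\Big)\\
&\ge(1-w)h\,\E_1\big[\tfrac53e^{-U}+3U\big]+w\,\E_2\big[\tfrac23\max\{1,U\}+3bU\big],
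\end{align*}
where the second line uses Lemma \ref{lem:six}(e) twice. By Lemma \ref{lem:point}(a),(b), this exceeds the right side of \eqref{eq:upper}.

\emph{Case $m<0$.} Lemma \ref{lem:six}(b),(d) give $4(W-\bar am)\ge2W+2J$ and $N-m\ge2$. Thus
\begin{align*}
k(N-m)&\ge(1-w)h\cdot2(1+W)(W+\bar u)+w\big(2(W+\bar u)+2\E_2[bU]\big)\\
&\ge(1-w)h\cdot\tfrac52\,\E_1\big[e^{-U}+U+aU\big]+w\,\E_2\big[2\max\{1,U\}+2bU\big].
\end{align*}
The second line uses Lemma \ref{lem:six}(c),(e) and $\E_1[aU]=\bar am<0$. By Lemma \ref{lem:point}(c),(d) and $m<0$, this again exceeds the right side of \eqref{eq:upper}.

This proves \eqref{eq:goal}, and with it Theorem \ref{thm:ML}. \qed

\subsection{Continuity at the threshold from the left}
By \eqref{eq:ML}, the variable $\widetilde D=D/\alpha\ge0$ satisfies $\E\widetilde D^2=\kappa$, $\E[V\widetilde D]=0$ and $\E[H\widetilde D]=-\kappa$. Hence $\E[\widetilde D(Z_\star)_-]\ge-\E[\widetilde DZ_\star]=\kappa$, and
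\[
\|\widetilde D-(Z_\star)_-\|^2\le\ks-\kappa .
\]
As $\kappa\uparrow\ks$, $t(\kappa)$ decreases to some $t_0\ge0$. Since $\widetilde D$ is a $1$-Lipschitz function of $t(\kappa)V+H$, its limit $(Z_\star)_-$ is a function of $t_0V+H$. But given $t_0V+H=z<0$, the variable $(Z_\star)_-=(z+(t_\star-t_0)V)_-$ is not constant unless $t_0=t_\star$. So $t(\kappa)\to t_\star$.

\section{Hard-margin SVM}\label{app:SVM}

\subsection{Differentiating the system}
We use the notation of Appendix \ref{app:SVMlimit}, and take $f,L,g$ from Lemma \ref{lem:lc} for $Z=tV+H$. Put
\[
I_1(t,M)=\log\big(1+\E_M[VD]/t\big),\qquad I_2(t,M)=\log\E_M[D^2],\qquad \partial=\partial_t+g(M)\,\partial_M .
\]
The direction $\partial$ is chosen so that $\partial F=0$. Indeed, $\partial_MF=f(M)$ and $\partial_tF=-\E[V\phi(M-tV)]=-g(M)f(M)$.

\begin{lem}\label{lem:signs}
If $t>0$ and $\E_M[VD]\ge0$, then $\partial I_1<0<\partial I_2$ and $0<\partial_MI_1<\partial_MI_2$.
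\end{lem}
\begin{proof}
Write $c=\E_M[VD]\ge0$ and $h=f(M)/F=\E_ML(Z)$. As $L$ is decreasing, $L(M)<h$. Integration by parts gives $\E_M[LD]=1$, so $h\,\E_MD<1$ by association. Also by association, $c<\E_MV\,\E_MD$. Together,
\[
0\le hc<\E_MV<g(M).
\]
In particular $\partial_Mc=\E_MV-hc>0$, so $\partial_MI_1>0$.

On $\{Z<M\}$ we have $\partial D=g(M)-V$. Hence $\partial\,\E_M[D^2]=2\E_M[D(g(M)-g(Z))]>0$, so $\partial I_2>0$. Next, $tg(M)-M=L(M)$ and $\E_M[VH]=-hg(M)$. Therefore
\[
t\,\partial c-c=\E_M\big[V\big(tg(M)-tV-D\big)\big]=L(M)\,\E_MV-h\,g(M)<0,
\]
so $\partial I_1<0$.

Finally, $t+c=\E_M[D(V-tH)]=\E_M[D\,\xi(Z)]$, where $\xi(z)=(1+t^2)g(z)-tz$ is nonincreasing by Lemma \ref{lem:lc}(i). Thus
\[
\partial_M(I_2-I_1)=\partial_M\log\frac{\E[D^2]}{\E[D\xi]}
=\frac{2\E_MD}{\E_M[D^2]}-\frac{\E_M\xi}{\E_M[D\xi]}
\ge\frac{2\E_MD}{\E_M[D^2]}-\frac1{\E_MD},
\]
by association and $\E_M[D\xi]>0$. Lemma \ref{lem:lc}(ii), applied to $\Psi=D(\bar d-D)$ with $\bar d=\E[D^2]/\E D$, gives
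\begin{equation}\label{eq:nbue}
\E_M[D^2]<2(\E_MD)^2 .
\end{equation}
So $\partial_M(I_2-I_1)>0$.
\end{proof}

The first two equations of \eqref{eq:SVM} do not involve $\kappa$. They read
\begin{equation}\label{eq:two}
I_1=-\log T_1,\qquad I_2-\log(1-t^2\delta)=\log(S_1/S_2).
\end{equation}
Lemma \ref{lem:signs} applies at each solution with $t>0$ and $\tau\ge0$, because $T_1\le1$. Define the positive numbers
\[
A_1=-\partial I_1,\qquad A_2=\partial I_2+\frac{2t\delta}{1-t^2\delta},\qquad B_j=\partial_MI_j,\qquad \Lambda=B_2/B_1>1 .
\]
The Jacobian of \eqref{eq:two} in $(t,M)$ has determinant $-(A_1B_2+A_2B_1)\neq0$. So the solutions locally form a smooth curve parametrized by $\tau$, along which
\begin{equation}\label{eq:dt}
\frac{dt}{d\tau}=\frac{B_1\,(r_2-\Lambda r_1)}{A_1B_2+A_2B_1},\qquad
r_1=-(\log T_1)'>0,\qquad r_2=\Big(\log\frac{S_1}{S_2}\Big)'-\frac{t^2\delta'}{1-t^2\delta}.
\end{equation}
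We have $\tau S_k'=-k(S_k-S_{k+1})$, and $S_3/S_2\ge S_2/S_1$ by Cauchy--Schwarz. The same holds for $T_k$. Hence
\begin{gather*}
\tau r_1=1-\frac{T_2}{T_1},\qquad
\tau\big(\log(1+\delta)\big)'=2\Big(\frac{T_3}{T_2}-\frac{T_2}{T_1}\Big)\ge0,\\
\tau\Big(\log\frac{S_1}{S_2}\Big)'=1+\frac{S_2}{S_1}-\frac{2S_3}{S_2}\le1-\frac{S_2}{S_1}.
\end{gather*}
At $\tau=0$ we have $r_1=\int\sigma^{-1}d\Ts$, $\delta'=0$ and $r_2=\int\sigma^{-1}d\Ss$. Therefore
\begin{equation}\label{eq:r}
r_2\le\Ac(\tau)\,r_1,\qquad\text{with equality at }\tau=0 .
\end{equation}

\medskip\noindent\textbf{From $\tau$ to $\kappa$.}
On a local curve with $\tau>0$, the continuous function $\kappa=F/S_1$ is injective, by the uniqueness in Lemma \ref{lem:SVMlimit}. So it is a homeomorphism onto an open interval. It follows that $\tau(\kappa)$ is continuous and locally injective on $(\ks,\infty)$, and hence strictly monotone.

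The point $(t,M,\tau)=(t_\star,0,0)$ solves \eqref{eq:SVM} with $\kappa=\ks$, by optimality of $t_\star$ and \eqref{eq:Mid}. The local curve through it shows that $\tau\to0$ and $t\to t_\star$ as $\kappa\downarrow\ks$. Also $S_1\le1/\kappa$, so $\tau\to\infty$ as $\kappa\to\infty$. Thus $\kappa\mapsto\tau$ is an increasing homeomorphism of $[\ks,\infty)$ onto $[0,\infty)$, and $t$ is a smooth function of $\tau$ satisfying \eqref{eq:dt}. This also completes the proof of Proposition \ref{prop:curve}.

\subsection{Proof of Theorem \ref{thm:SVM}}
If $\Ac\le1$, then \eqref{eq:dt}, \eqref{eq:r} and $\Lambda>1$ give $dt/d\tau<0$ everywhere. So $R$ is strictly increasing on $[\ks,\infty)$. Theorem \ref{thm:ML} and continuity give (i).

At $\tau=0$, the derivative $dt/d\tau$ has the sign of $\Ac(0)-\Lambda$. There $\E_M[VD]=0$, $\E_M[D^2]=1$ and $f(0)/F=\E_ML=t_\star\E_MV+\E_MD$. Hence $B_1=\E_MV/t_\star$ and $B_2=2\E_MD-f(0)/F=\E_MD-t_\star\E_MV$. Their ratio is \eqref{eq:Lstar}. With Theorem \ref{thm:ML}, this proves (ii). \qed

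\subsection{Proof of Theorem \ref{thm:GM}}
In the GM model $Z\sim\Nn(ts,1+t^2)$. Let
\[
x=\frac{M-ts}{\sqrt{1+t^2}},\qquad \rho=\frac{t}{\sqrt{1+t^2}},\qquad m_k(x)=\E[(x-G)^k\,|\,G<x].
\]
Since $\E_M[GD]=-t$, we have
\begin{equation}\label{eq:GMm}
t+\E_M[VD]=s\sqrt{1+t^2}\;m_1(x),\qquad \E_M[D^2]=(1+t^2)\,m_2(x).
\end{equation}
So $\Lambda=\Lambda(x):=(\log m_2)'/(\log m_1)'$, which lies in $(1.7,2)$ by Lemma \ref{lem:mills}. Part (i) now follows from \eqref{eq:dt} and \eqref{eq:r} as before, and so do the bounds in (ii).

At the threshold, $x=-\rho s$ and $m_1(x)=\rho/s$, so $-x/m_1(x)=s^2$. Hence $x\to0$ as $s\to0$, and $x\to-\infty$ as $s\to\infty$. Lemma \ref{lem:mills} gives the two limits in (ii).

For (iii) we have $\Ss=\delta_1$ and $\Ts=\delta_\vartheta$, so $\Ac(0)=\vartheta$ and $\delta(\tau)=0$. By Lemma \ref{lem:mills}, $m_2=\Gamma(m_1)$ with $\Gamma$ increasing and strictly convex. By \eqref{eq:SVM} and \eqref{eq:GMm}, $\rho(\tau)$ is the root of
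\[
\mathcal E(\rho,\tau):=\Gamma\Big(\frac{\rho\,(1+\tau/\vartheta)}{s}\Big)-(1-\rho^2)(1+\tau),\qquad \rho\in(0,1).
\]
The function $\mathcal E$ is strictly increasing in $\rho$ and strictly convex in $\tau$. Consequently
\begin{equation}\label{eq:qc}
\rho(\tau_2)>\min\{\rho(\tau_1),\rho(\tau_3)\}\qquad\text{whenever }\tau_1<\tau_2<\tau_3 .
\end{equation}
Since $\Gamma(m)\ge m^2$, we also have $\rho(\tau)\to0$ as $\tau\to\infty$.

If $\vartheta>\Lambda_\star$, then $\rho'(0)>0$. So $\rho$ increases strictly to a unique maximum and then decreases strictly. If $\vartheta\le\Lambda_\star$, then $\rho'(0)\le0$. The strictly convex function $\mathcal E(\rho(0),\cdot)$ then vanishes at $0$ with nonnegative slope. Hence $\rho(\tau)<\rho(0)$ for all $\tau>0$, and \eqref{eq:qc} shows that $\rho$ is strictly decreasing. As $R=\Phi(-\rho s)$, this and Theorem \ref{thm:ML} give the stated shapes.

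Finally, for fixed $\rho<1$ we have $\mathcal E(\rho,\vartheta)<0$ when $\vartheta$ is large. So $\max_\tau\rho(\tau)\to1$ as $\vartheta\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:flip}}
Now $V=G+\epsilon s$, where $\epsilon$ is an independent sign with $\Pro(\epsilon=-1)=\varpi$. Define $\ks$ and $t_\star$ from this $V$. Lemma \ref{lem:SVMlimit} still applies, and the error on clean or on flipped test labels is strictly decreasing in $t$. Put
\[
\Upsilon(t,M)=\E[VD]-\frac{tM}{1+t^2}\,\E D .
\]
If $\Upsilon=0$ and $M>0$, then by \eqref{eq:Mid} the system \eqref{eq:SVM} holds with $\tau=M\E_MD/(1+t^2)$ and $\kappa=\E[D^2]$. At $(t_\star,0)$ we have $\Upsilon=0$ and $\partial_t\Upsilon=-\E[V^2\ind{Z_\star<0}]<0$. So there is a local curve $t(M)$ of solutions, with $d\kappa/dM=2\E D>0$ at $M=0$. It suffices to show that $t'(0)>0$, that is,
\begin{equation}\label{eq:flip}
\E[V\ind{Z_\star<0}]>\frac{t_\star}{1+t_\star^2}\,\E(Z_\star)_- .
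\end{equation}

As $s\to\infty$, the convex functions $c\mapsto\E(cV/s+H)_-^2$ converge to $\E(c\epsilon+H)_-^2$. The limit is strictly convex and has a minimizer $c_0>0$, so $st_\star\to c_0$. The right side of \eqref{eq:flip} therefore tends to zero. The left side, divided by $s$, tends to $(1-\varpi)\Phi(-c_0)-\varpi\Phi(c_0)$. Optimality of $c_0$ says that
\[
(1-\varpi)\,\Phi(-c_0)\,m_1(-c_0)=\varpi\,\Phi(c_0)\,m_1(c_0).
\]
Since $m_1$ is strictly increasing, that limit is positive. So \eqref{eq:flip} holds for large $s$. \qed

\section{Useful technical lemmata}

\begin{lem}\label{lem:point}
Let $a=1/(1+e^u)$ and $b=1-a$, and let $\psi_1,\psi_2$ be as in \eqref{eq:psi}. For all $u\in\R$:
\begin{align*}
&\text{(a)}\ \ \tfrac53e^{-u}+3u>\psi_1(u), &&\text{(b)}\ \ \tfrac23\max\{1,u\}+3bu>u+\psi_2(u),\\
&\text{(c)}\ \ \tfrac52(e^{-u}+u+au)>\psi_1(u), &&\text{(d)}\ \ 2\max\{1,u\}+2bu>\psi_2(u).
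\end{align*}
\end{lem}
\begin{proof}
For $v\ge0$ we have $v\le e^{v-1}$, $v^2\le4e^{v-2}$ and $1+e^v\ge2+v+v^2/2\ge3v$.

Let $u>0$, so that $au\le\frac13$. In (a), the difference of the two sides times $e^u$ is at least $\frac e2u^2-\frac52u+\frac53$, which has negative discriminant. In (b), the left side is at least $\frac{11}3u-1>\frac72u-1$. In (c), the difference is $\frac52e^{-u}(1-au)>0$. In (d), the left side is at least $3u$.

Let $u=-v\le0$. For (a), $3v+v^2\le(3/e+4/e^2)e^v<\frac53e^v$. For (c), $5v+v^2\le(5/e+4/e^2)e^v<\frac52e^v$. For (b), note that $3b-1\le\frac12$, and $3b-1\le0$ when $v\ge\log2$. So $(3b-1)v\le\frac12\log2<\frac23$. For (d), $bv\le\frac13$.
\end{proof}

\begin{lem}\label{lem:mills}
Let $m_k(x)=\E[(x-G)^k|G<x]$ and $\Lambda(x)=(\log m_2)'/(\log m_1)'$. Then $1.7<\Lambda(x)<2$ for all $x$, $\Lambda(0)=2/(\pi-2)$, and $\Lambda(x)\to2$ as $x\to-\infty$. Moreover, $m_1$ is an increasing bijection of $\R$ onto $(0,\infty)$, and $m_2$ is an increasing, strictly convex function of $m_1$.
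\end{lem}
\begin{proof}
Write $m=m_1$ and $v=m_2-m^2>0$. We have $m=x+\phi/\Phi$, $m_2=1+xm$, $(\Phi m)'=\Phi$ and $(\Phi m_2)'=2\Phi m$. From these,
\[
\frac\phi\Phi=\frac{1-v}{m},\qquad m'=v,\qquad v'=\frac{(1-v)(m^2-v)}{m},\qquad \Lambda=1+y,\quad\text{where } y=\frac{m^2-v}{v\,m_2}.
\]
In particular $v<1$ and $m<\Phi/\phi$, so $m$ increases from $0$ to $\infty$. By \eqref{eq:nbue}, $v<m^2$. At $x=0$ we have $m^2=2/\pi$ and $m_2=1$, which gives $\Lambda(0)$.

Let $f_1=\phi\,m_2(m^2-v)>0$ and $f_2=2\Phi mv>0$. The identities above give $(\Phi(m^2-v))'=f_2$ and $(\Phi vm_2)'=f_1+f_2$. Hence
\[
y(x)=\frac{\int_{-\infty}^xf_2}{\int_{-\infty}^x(f_1+f_2)}<1 .
\]
From the definition of $y$, $m_2=2v/(1-yv)$ and $m^2=v(1+yv)/(1-yv)$. Therefore
\[
\frac{f_1}{f_2}=\frac{(1-v)\,y\,m_2^2}{2m^2}=\frac{2yv(1-v)}{1-y^2v^2}.
\]
The middle expression is at most $m_2$, which tends to $0$ as $x\to-\infty$. So $y\to1$ there.

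We have $y'>0$ exactly when $f_1/f_2<(1-y)/y$. At a point where $y=0.7$, this condition reads $0.833v^2-0.98v+0.3>0$. It holds for all $v$, since $0.98^2=0.9604<0.9996=4\cdot0.833\cdot0.3$. Thus $y$ cannot reach $0.7$ from above, and $1.7<\Lambda<2$.

Finally, $dm_2/dm=x+m/v=\Lambda m_2/m$ is positive, and its derivative in $x$ is
\[
2-\frac{mv'}{v^2}=\frac{vm_2-(m^2-v)}{v^2}=\frac{m_2(1-y)}{v}>0 .\qedhere
\]
\end{proof}

\end{document}
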